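# Algorithmic Computability of the Capacity of Colored Gaussian Channels with Finite Constellations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The water-filling capacity of an additive colored Gaussian noise (ACGN) channel can be a non-computable number, even if the noise spectrum is computable and continuous. That capacity presupposes signals of unlimited resolution. This paper asks whether the phenomenon survives digital converters. For the Nyquist-sampled channel with any computable continuous spectrum and any finite constellation of computable points, it is shown that the capacity either equals the logarithm of the constellation size or is Turing equivalent to the water-filling capacity. In particular, binary signaling can have a non-computable capacity. If the receiver also uses a finite quantizer with computable thresholds, the capacity is always computable. The first result rests on an exact limit law. When a bounded, log-integrable spectrum is lowered by notches whose logarithmic mass converges weakly to a singular measure, the information rate of every Markov input with positive transition probabilities rises by exactly that mass, until it reaches the input entropy.

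## I. Introduction

Communication systems are designed against information-theoretic benchmarks. A practical transmitter takes its symbols from a finite constellation, and a practical receiver sees the channel through an analog-to-digital converter. The relevant benchmark is the capacity under these restrictions. For colored noise it has no known closed form, so it must be evaluated on a digital computer.

Such an evaluation is not always possible. Negative results are known for finite-state channels [3], compound channels [4], and Gaussian networks [5]. Boche, Grigorescu, Schaefer, and Poor [1] obtained one for the band-limited ACGN channel. They constructed a computable continuous noise spectrum whose water-filling capacity is not computable, and they later studied the complexity of the problem for strictly positive spectra [2].

In [1], the non-computable digits are stored in ever narrower frequency intervals with ever weaker noise. Gaussian signaling exploits these intervals by modulating with ever higher precision. One may therefore suspect that the effect comes from the continuous input alphabet. *Does the capacity become computable when the transmitter has only finitely many signal levels?*

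Finite constellations have been studied mainly on channels with intersymbol interference. The available tools include the decision-feedback bound of Shamai, Ozarow, and Wyner [7], its successors [8], simulation [9], and approximation by Markov inputs [10]. The bound of [7] involves the very integral that is non-computable in [1]. However, an inequality does not transfer non-computability. One has to know what a very narrow and very deep notch is worth to a finite constellation.

We determine this value. Let the background spectrum be bounded and log-integrable, and let the logarithmic mass $m$ of the notches concentrate on a set of measure zero. That set may be a point, a Cantor set, or any other null set. In the limit, the notches act like a noiseless side link that carries a random hash of the input at rate $m$. The resulting formula has the form of the capacity of a deterministic relay channel [11]. We deduce that, for computable continuous spectra, a finite constellation inherits the entire non-computability of the water-filling capacity, unless its capacity reaches the logarithm of its size. A finite quantizer at the receiver, in contrast, restores computability.

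The proof borrows from Hochman's work on self-similar measures [12], which combines the Kaimanovich–Vershik inequality [14] with a central limit theorem at each scale. Hochman's dimension formula assumes exponential separation, and a recent preprint [13] removes that assumption on the line. Our problem has an infinite-dimensional state space, and we use neither theorem. The new steps are a substitute for separation (Lemmas 3 and 4) and the identification of the Gaussian limit (Lemma 5). We also split one Gaussian noise among independent summands, a device used, for example, in [8, Lemma 3].

Section II describes the channel and states three questions. Section III recalls the notions of computability. Section IV proves the limit law, Section V gives the computability results, and Section VI concludes.

## II. Gaussian Channels with Finite Constellations

Sampling the band-limited ACGN channel at the Nyquist rate gives the real channel

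$$Y_t=X_t+Z_t,\qquad t=0,1,2,\dots$$

The noise is stationary, centered, Gaussian, and independent of the input. Its *spectrum* $N\ge0$ is a bounded function on the unit circle $\mathbb T$, with $N(\bar\zeta)=N(\zeta)$, that is not almost everywhere zero. Integrals without a stated measure refer to the normalized Lebesgue measure $\lambda$. We call $N$ *regular* if $\int\ln N>-\infty$. Rates are in nats per sample.

We write $X_{[s,t)}=(X_s,\dots,X_{t-1})$ and $X_{<t}=X_{[0,t)}$, and we pad vectors with zeros where needed. The covariance matrix $K_n$ of $Z_{<n}$ is positive definite. Szegő's theorem [18] states that

$$\tfrac1n\ln\det K_n\to\textstyle\int\ln N. \tag{1}$$

**Theorem 1 ([6]).** *For a regular spectrum $N$ and average power $P>0$, the capacity is*

$$C(N,P)=\tfrac12\textstyle\int\ln\max\{\omega,N\}-\tfrac12\int\ln N,\qquad\text{where }\int(\omega-N)_+=P. \tag{2}$$

A *constellation* is a set $\mathcal X\subset\mathbb R$ of $q$ points, $2\le q<\infty$. Let $C_{\mathcal X}(N)$ be the capacity when the only input constraint is $X_t\in\mathcal X$. A *quantizer* $Q$ divides $\mathbb R$ into $D$ intervals. Let $C^Q_{\mathcal X}(N)$ be the capacity when the receiver sees only the symbols $Q(Y_t)$. Let $I_n$ and $I_n^Q$ be the corresponding maximal mutual informations for $n$ channel uses. The following coding theorem is standard.

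**Lemma 1.** *We have $C_{\mathcal X}(N)=\sup_n I_n/n=\lim_n I_n/n$, and likewise with a quantizer.*

*Proof.* Fano's inequality bounds the capacity by $\liminf I_n/n$. Conversely, fix $n$ and draw codewords from independent blocks with the maximizing law. Decode by thresholding the sum of the single-block information densities. The noise is mixing, so for the transmitted word this sum, divided by the number of blocks, tends to $I_n$. For an independent word, the exponential of the sum has mean at most one. Hence every rate below $I_n/n$ is achievable. ∎

For a stationary input $X$ on $\mathcal X$, let $\bar H(X)$ be its entropy rate and $\bar I(X;N)$ its information rate. We call $X$ a *positive Markov input* if it is a stationary Markov chain of some finite order with strictly positive transition probabilities. This includes i.i.d. inputs that use every point.

By (2), a notch of vanishing width that lowers $\frac12\int\ln N$ by $m$ raises $C(N,P)$ by $m$. This leads to the first question.

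**Question 1:** *How much does such a notch raise $C_{\mathcal X}(N)$?*

The other two questions concern the converters.

**Question 2:** *For which computable continuous spectra is $C_{\mathcal X}(N)$ a computable number?*

**Question 3:** *Is there an algorithm that computes $C^Q_{\mathcal X}(N)$ to any given precision?*

## III. Computability Framework

We use the standard notions of [16].

**Definition 1.** A real number is *computable* if a Turing machine, given $M\in\mathbb N$, outputs a rational within $2^{-M}$ of it. A constellation or quantizer is computable if its points or thresholds are.

**Definition 2.** A function is *computable continuous* if it maps computable sequences to computable sequences and has a computable modulus of uniform continuity.

**Definition 3.** A real $x$ is *computable from* a real $y$ if a Turing machine can approximate $x$ to any precision when it may request arbitrarily accurate approximations of $y$. Two reals are *Turing equivalent* if each is computable from the other.

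Integrals and extrema of computable continuous functions over boxes and simplices are computable. If $N$ is computable continuous and $P>0$ is computable, then $\omega$ and the first term in (2) are computable. For regular $N$, the number $C(N,P)$ is therefore Turing equivalent to $\int\ln N$.

If $\mathcal X$ and $Q$ are computable too, then $I_n$ and $I_n^Q$ are computable uniformly in $n$. By Lemma 1, $C_{\mathcal X}(N)$ is the limit of a computable sequence of lower bounds. It is thus computable exactly when it is also the limit of a computable sequence of upper bounds.

## IV. The Value of a Spectral Notch

In this section we answer Question 1. All measures on $\mathbb T$ are finite, nonnegative, and invariant under conjugation. We write $|\nu|=\nu(\mathbb T)$.

**Theorem 2.** *Let $N$ and $N_j\le N$ be regular spectra. Suppose that the measures $\mu_j=\frac12\ln(N/N_j)\,\lambda$ converge weakly to a measure $\mu$ that is singular with respect to $\lambda$, and put $m=|\mu|$. Then every positive Markov input satisfies*

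$$\lim_j\bar I(X;N_j)=\min\{\bar H(X),\ \bar I(X;N)+m\}. \tag{3}$$

*Moreover, with the supremum taken over all stationary inputs on $\mathcal X$,*

$$\lim_j C_{\mathcal X}(N_j)=\sup_X\min\{\bar H(X),\ \bar I(X;N)+m\}. \tag{4}$$

The proof replaces the limit of the notches by a causal noise filter. We show that a receiver which cannot decode keeps learning after the transmitter falls silent. We then show that in this case part of the notch can be filled in without raising the output entropy. A compactness argument fills in all of it.

### A. Causal noise

We use the standard theory of inner and outer functions [17]. A *filter* is a bounded analytic function $F=\sum_jF_jz^j$ on the unit disc with real coefficients and $F_0>0$. Let $[F]_n$ be its lower triangular $n\times n$ Toeplitz matrix. Put $\Gamma_n(F)=[F]_n[F]_n^\top$, and let $\Gamma(F)$ be the corresponding infinite matrix. We use the same notation for any real power series. For a measure $\nu$, define the filter

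$$S_\nu(z)=\exp\Big(-\int\frac{\xi+z}{\xi-z}\,d\nu(\xi)\Big).$$

Then $|S_\nu|\le1$ and $S_\nu(0)=e^{-|\nu|}$. The coefficients of $S_\nu$ are weakly continuous in $\nu$. If $\nu$ is singular, then $S_\nu$ is inner. Let $g$ be the outer filter with $|g|^2=N$ on $\mathbb T$. The outer filter of $N_j$ is $gS_{\mu_j}$, and it converges coefficientwise to $gS_\mu$.

For the rest of this section, $Y=X+F*U$, where $U_0,U_1,\dots$ are i.i.d. standard Gaussian and $U_t=0$ for $t<0$. The noise has covariance $\Gamma(F)$. Since $Y_{<t}-X_{<t}$ determines $U_{<t}$, there is a linear map $\Pi_t$ with

$$Y_{[t,t+T)}=X_{[t,t+T)}+\Pi_t(Y_{<t}-X_{<t})+Z'. \tag{5}$$

Here $Z'\sim\mathcal N(0,\Gamma_T(F))$ is independent of $(X,U_{<t})$.

Let $h$ denote differential entropy. For independent Gaussian noises with covariances $0\prec A\preceq B$, we have

$$0\le h(X+Z_B)-h(X+Z_A)\le\tfrac12\ln\frac{\det B}{\det A}. \tag{6}$$

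The left inequality holds because adding independent noise increases entropy, and the right one is data processing. The same bounds hold for $H(X|X+Z_B)-H(X|X+Z_A)$, since the two differences add up to the right side.

Put $E_n=H(X_{<n}|Y_{<n})$. Let $c_n(F)$ be the maximum of $I(X_{<n};Y_{<n})$ over all laws on $\mathcal X^n$.

**Lemma 2.** *Let $X$ be stationary and let $F$ be a filter.*

*(a) The limit $\mathcal E(F)=\lim E_n/n$ exists and equals $\inf E_n/n$. It is upper semicontinuous in the marginals of $X$ and the coefficients of $F$.*

*(b) $\mathcal E(F)-|\nu|\le\mathcal E(FS_\nu)\le\mathcal E(F)$.*

*(c) The sequence $c_n(F)$ is superadditive, and $C[F]:=\sup_nc_n(F)/n=\sup_X(\bar H(X)-\mathcal E(F))$.*

*(d) $\bar I(X;N)=\bar H(X)-\mathcal E(g)$ and $C_{\mathcal X}(N)=C[g]$.*

*Proof.* The chain rule and (5) give $E_{t+n}\le E_t+E_n$. Each $E_n$ is continuous, which proves (a).

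Since $[S_\nu]_n$ is a contraction, $\Gamma_n(FS_\nu)\preceq\Gamma_n(F)$. Also $\det\Gamma_n(F)=F_0^{2n}$, so (6) gives (b).

The chain rule for independent blocks shows that $c_n$ is superadditive. It also shows that i.i.d. optimal blocks with a uniformly random phase have $\bar H-\mathcal E\ge c_n/n$. Conversely, $\bar H-\mathcal E\le\lim c_n/n$ for every stationary input. This proves (c).

Finally, $\Gamma_n(g)\preceq K_n$ and $2\ln g_0=\int\ln N$. Hence (1) and (6) give (d). ∎

We will also use the output entropy rate

$$\bar h(F)=\lim_n\tfrac1nh(Y_{<n})=\bar H(X)-\mathcal E(F)+\tfrac12\ln(2\pi eF_0^2). \tag{7}$$

### B. Learning from a silent transmitter

In Lemmas 3–6, $F=gS_\mu$ with $\mu\ne0$ singular, and $M=\sup|g|$. We identify vectors with polynomials. The first lemma says that a block whose whitened response is small must have a dip in its spectrum.

**Lemma 3.** *Let $A_n$ consist of the first $n$ columns of $[F]_{144n}^{-1}$, and put $\kappa=|\mu|/(7200\pi)$. For every $\epsilon>0$ and all large $n$, there is a bounded function $\psi\ge0$ on $\mathbb T$, supported on a set of measure at most $\epsilon$, such that $\int\psi\ge\kappa$ and*

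$$|b(\zeta)|^2\le2M^2n\,e^{-2\psi(\zeta)}\,\|A_nb\|^2\qquad(b\in\mathbb C^n,\ \zeta\in\mathbb T). \tag{8}$$

*Proof.* Put $L=144n$ and $f=A_nb$, normalized so that $M\|f\|=1$. Then $Ff=b+z^Lv$ with $v\in H^2$ and $\|b\|^2+\|v\|^2\le1$. By the Cauchy–Schwarz inequality,

$$|b(z)|\le\sqrt n\max\{1,|z|\}^n\quad(z\in\mathbb C),\qquad |b(z)|\le\frac{|S_\mu(z)|+|z|^L}{\sqrt{1-|z|}}\quad(|z|<1). \tag{9}$$

Let $J(\zeta,y)=\{\xi\in\mathbb T:|\xi-\zeta|\le y\}$. Suppose that $1/n\le y\le1/4$ and

$$\mu(J(\zeta,y))\ge Ly^2. \tag{10}$$

Consider the discs with center $(1-2y)\zeta$ and radii $y$, $3y$, and $9y$. On the smallest disc, $1-|z|\ge y$, and $|z-\xi|\le4y$ for $\xi\in J(\zeta,y)$. Hence

$$-\ln|S_\mu(z)|=\int\frac{1-|z|^2}{|\xi-z|^2}\,d\mu(\xi)\ge\frac{Ly}{16}=9ny.$$

By (9), $|b|\le2\sqrt n\,e^{-9ny}$ on this disc, and $|b|\le\sqrt n\,e^{7ny}$ on the largest one. The middle disc contains $J(\zeta,y)$. Hadamard's three-circle theorem gives

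$$|b|^2\le2n\,e^{-2ny}\quad\text{on }J(\zeta,y). \tag{11}$$

Fix $\Lambda\ge\max\{1,|\mu|/\epsilon\}$. Let $\Omega$ be the set of $\zeta$ for which (10) holds with $y=\Lambda/n$. Since $\mu$ is singular, $\mu(J(\zeta,y))/y\to\infty$ as $y\to0$ for $\mu$-almost every $\zeta$ [19, Ch. 7]. Thus $\mu(\Omega)\ge|\mu|/2$ for large $n$.

For each $\zeta\in\Omega$, take the largest $y$ satisfying (10). It lies in $[\Lambda/n,\sqrt{|\mu|/L}]$. Vitali's lemma selects finitely many disjoint arcs $J(\zeta_i,y_i)$ among these such that the arcs $J(\zeta_i,5y_i)$ cover $\Omega$. Maximality and disjointness give

$$|\mu|/50\le L\sum_iy_i^2\le|\mu|.$$

Put $\psi=ny_i$ on $J(\zeta_i,y_i)$ and $\psi=0$ elsewhere. Then (8) follows from (9) and (11). Each arc has measure between $y_i/\pi$ and $y_i/2$. Therefore $\int\psi\ge(n/\pi)\sum y_i^2\ge\kappa$, and the support has measure at most $(n/\Lambda)\sum y_i^2\le\epsilon$. ∎

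Suppose that the transmitter falls silent at time $t$ and the receiver listens for $L$ more samples. After whitening, it observes the *echo*

$$R_{t,L}=\big([F]_{t+L}^{-1}X_{<t}\big)_{[t,t+L)}+U',$$

where $U'$ is an independent standard Gaussian vector. Put $G_t(L)=I(X_{<t};R_{t,L}|Y_{<t})$ and $G(L)=\sup_tG_t(L)$.

**Lemma 4.** *If $X$ is stationary and $\mathcal E(F)>0$, then $\limsup_LG(L)/L>0$.*

*Proof.* Assume that $G(L)=o(L)$, and fix an integer $d$. We choose lengths $n_1,\dots,n_d$ with $G(144n_j)/n_j\le d^{-2}$, together with functions $\psi_j$ from Lemma 3. Choosing them successively, we can make the support of $\psi_j$ so small that the integral of $\max_{i<j}\psi_i$ over it is at most $\kappa/2$. Then $\psi=\max_j\psi_j$ satisfies $\int\psi\ge d\kappa/2$.

Let $T$ be a common multiple of the $n_j$. Let $\mathcal O$ consist of $Y_{<T}$ and all echoes $R_{in_j,144n_j}$ with $0\le i\le T/n_j$ and $1\le j\le d$, taken with independent noises. Conditioning reduces entropy, so an echo $R_{t,L}$ contributes at most $h(R_{t,L}|Y_{<t})-h(U')=G_t(L)$ to the information about $X$. Hence

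$$H(X_{<T}|\mathcal O)\ge E_T-T/d\ge T(\mathcal E(F)-1/d). \tag{12}$$

Fix $n=n_j$ and $L=144n$, and consider the time interval $[in,in+L)$. On it, a noisy version of the whitened response to $X_{<(i+1)n}$ is available. Its first $n$ samples come from the whitened output, and the others come from $R_{(i+1)n,L}$. Subtracting $R_{in,L}$ gives

$$A_nX_{[in,(i+1)n)}+\text{noise},\qquad 0\le i<T/n.$$

Each noise coordinate involves two of the underlying independent variables, and each variable occurs at most twice. The stacked noise therefore has covariance at most $4I$. Blockwise least squares then has error covariance at most $4\bigoplus_i(A_n^\top A_n)^{-1}$. The same bound holds for the optimal error $u=X_{<T}-\mathbb E[X_{<T}|\mathcal O]$. By (8),

$$\mathbb E|u(\zeta)|^2\le\frac{4T}n\sup_{b\ne0}\frac{|b(\zeta)|^2}{\|A_nb\|^2}\le8M^2Te^{-2\psi_j(\zeta)}.$$

This holds for every $j$, so it holds with $\psi$ in place of $\psi_j$.

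Let $w$ be the outer function with $|w|=e^\psi$ and $w_0=\exp\int\psi$. Parseval's identity gives $\sum_t\mathbb E|(w*u)_t|^2\le8M^2T$. The quantity $X_t-\operatorname{Re}(w*u)_t/w_0$ is a function of $(X_{<t},\mathcal O)$. It estimates $X_t$ with mean square error at most $8M^2e^{-d\kappa}$, on average over $t<T$.

Round this estimate to the nearest point of $\mathcal X$. The inequalities of Chebyshev and Fano give $H(X_{<T}|\mathcal O)\le T\delta_d$, where $\delta_d\to0$ as $d\to\infty$. Together with (12), this forces $\mathcal E(F)=0$. ∎

### C. Filling in part of the notch

Let $\mathsf J$ be the matrix of multiplication by $z$. For an infinite matrix $\Sigma$, let $\Sigma_n$ be its leading $n\times n$ block. Inequalities between infinite matrices refer to all such blocks.

**Lemma 5.** *Let $\Sigma$ be real and symmetric, with*

$$\Sigma\succeq\Gamma(F),\qquad\Sigma\succeq\mathsf J\Sigma\mathsf J^\top,\qquad\sup_j\Sigma_{jj}\le\|F\|_2^2,\qquad\Sigma_{00}>F_0^2. \tag{13}$$

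*Then there is a measure $\nu\le\mu$, $\nu\ne\mu$, such that $\Sigma\preceq\Gamma(gS_\nu)$ and $\ln\det\Gamma_n(gS_\nu)-\ln\det\Sigma_n=o(n)$.*

*Proof.* The matrix $\Delta=\Sigma-\mathsf J\Sigma\mathsf J^\top$ is positive semidefinite and has trace at most $\|F\|_2^2$. Write $\Delta=\sum_if_if_i^\top$ with real $f_i\in H^2$. Then

$$\Sigma=\sum_{j\ge0}\mathsf J^j\Delta(\mathsf J^\top)^j=\sum_i\Gamma(f_i).$$

The diagonal of the positive semidefinite matrix $\Sigma-\Gamma(F)$ tends to zero. Hence its entries tend to zero along every diagonal. The limits along the diagonals of $\Sigma$ and $\Gamma(F)$ are the Fourier coefficients of $\sum|f_i|^2$ and $|F|^2$. So $\sum|f_i|^2=|g|^2$ almost everywhere on $\mathbb T$. Since $g$ is outer, each $f_i/g$ is bounded and analytic.

By Beurling's theorem, the closed shift-invariant subspace generated by the $f_i/g$ is $\Theta H^2$ for an inner function $\Theta$. Since $\Sigma_{00}>0$, we may take $\Theta(0)>0$. Uniqueness then shows that $\Theta$ has real coefficients. Write $f_i=g\Theta v_i$. Then $\sum|v_i|^2=1$ on $\mathbb T$, and the polynomial combinations of the $v_i$ are dense in $H^2$. The matrix $B=\sum\Gamma(v_i)$ satisfies $B\preceq I$ by the Cauchy–Schwarz inequality. Hence

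$$\Gamma_n(gS_\mu)\preceq\Sigma_n=[g\Theta]_nB_n[g\Theta]_n^\top\preceq\Gamma_n(g\Theta).$$

Cancelling $[g]_n$ gives $\Gamma(S_\mu)\preceq\Gamma(\Theta)$. These matrices are the orthogonal projections onto $S_\mu H^2$ and $\Theta H^2$. Thus $\Theta$ divides $S_\mu$, which means that $\Theta=S_\nu$ with $\nu\le\mu$. Since $F_0^2<\Sigma_{00}\le g_0^2\Theta(0)^2$, we have $\nu\ne\mu$.

It remains to show that $\ln\det B_n=o(n)$. The Schur complement formula gives

$$\frac{\det B_{t+1}}{\det B_t}=\min_{p(0)=1}\ \sum_i\sum_{j\le t}(pv_i)_j^2,$$

where $p$ ranges over real polynomials. These numbers increase to a limit $\sigma^2\le1$. Some $v_i(0)$ is nonzero, so each coefficient of the minimizers stays bounded. A diagonal argument gives a power series $p$ with $p(0)=1$ and $\sum_i\|pv_i\|_2^2\le\sigma^2$.

This $p$ is a quotient of $H^2$ functions, and its boundary values satisfy $\int|p|^2\le\sigma^2$. For every polynomial combination $v$ of the $v_i$, we have $pv\in H^2$, and so

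$$|v(0)|=|(pv)(0)|\le\textstyle\int|pv|\le\sigma\|v\|_2.$$

Letting $v\to1$ gives $\sigma=1$. ∎

**Lemma 6.** *Let $X$ be a positive Markov input with $\mathcal E(F)>0$. Then there is a measure $\nu\le\mu$, $\nu\ne\mu$, with $\bar h(gS_\nu)\le\bar h(F)$.*

*Proof.* Let $r\ge1$ be the order of the chain. The mutual information between its past and its future is at most $\beta=r\ln q$. Their joint law is at least $p$ times the product of their laws, where $p$ is the $r$-th power of the smallest transition probability.

*Step 1: Later outputs say little about earlier inputs.* Let $X_-$ be the input before time zero, and put $E'_n=H(X_{<n}|X_-,Y_{<n})$. Then $E'_n\le E_n\le E'_n+\beta$. By (5) and stationarity,

$$E'_n=\sum_{j=1}^nH(X_0|X_-,Y_{<j}).$$

The terms decrease to $\mathcal E(F)$, so $E_{t+T}-E_t\ge T\mathcal E(F)-\beta$. The chain rule and (5) now give, for all $t$,

$$I(X_{<t};Y_{[t,t+T)}|Y_{<t})\le E_t+E_T-E_{t+T}\le E_T-T\mathcal E(F)+\beta.$$

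Write the law of $(X_{<t},X_{[t,t+T)})$ as a mixture in which the product law has weight $p$. Conditioning on the mixture component adds at most $\ln2$ to the left side. Let $W=X'+Z'$, where $X'$ is an independent copy of $X_{<T}$ and $Z'$ is as in (5). Keeping only the product component yields

$$h(W-\Pi_tX_{<t}\,|\,Y_{<t})-h(W)\le\frac{E_T-T\mathcal E(F)+\beta+\ln2}p. \tag{14}$$

*Step 2: A silent transmitter with reduced noise.* For integers $n,k\ge1$, put

$$V=X_{<n}+F*\tilde U,\qquad \tilde U_t=\begin{cases}U_t,&t<n,\\ U_t/\sqrt k,&t\ge n.\end{cases}$$

For $t\ge n$, let $\eta_t=\Pi_t(V_{<t}-X_{<n})$. Then $V_{[t,t+T)}$ is the sum of $\eta_t$ and a fresh Gaussian vector with covariance $\Gamma_T(F)/k$.

We can realize $Y_{<t}$ as $V_{<t}+X_{[n,t)}$ plus independent noise. Conditioning further in (14) shows that its bound also holds for $h(W+\eta_t|V_{<t},X_{[n,t)})-h(W)$. Removing $X_{[n,t)}$ from the condition costs at most $I(X_{<n};X_{[n,t)})\le\beta$. Hence

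$$h(W+\eta_t\,|\,V_{<t})-h(W)\le\epsilon_TT, \tag{15}$$

where $\epsilon_T\to0$ does not depend on $n$, $t$, or $k$.

*Step 3: A limiting covariance.* By Lemma 4, there is $\gamma>0$ such that $G_n(L)\ge\gamma L$ for pairs $(n,L)$ with arbitrarily large $L$. Put $\rho_j=\sum_{i>j}F_i^2$. For each $k$, first choose a multiple $T$ of $k!$ with $k\epsilon_T\le1/k$. Then choose such a pair $(n,L)$ with

$$L\ge k^2T,\qquad\frac1L\sum_{j<L}(k\rho_j)^2\le\frac1k. \tag{16}$$

For $t\ge n$, the coordinates of $\sqrt k\,\eta_t$ and the variables $\sqrt k\,V_{t+j}$ are centered Gaussian. Their variances are at most

$$\min\{k\|F\|_2^2,\ \|F\|_2^2+k\rho_{t-n}\}. \tag{17}$$

Define $\Sigma^t=k\,\mathbb E\operatorname{Cov}\big((V_{t+j})_{j\ge0}\,\big|\,V_{<t}\big)$. Along a subsequence of $k$, the averages of $\Sigma^t$ over $t\in[n,n+L)$ converge entrywise to a matrix $\Sigma$. By (16) and (17), shifting this range forward by at most $T$ changes each entry by $O(1/k)$.

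We check (13). The fresh noise gives $\Sigma^t\succeq\Gamma(F)$. Conditioning also on $V_t$ gives $\Sigma^t\succeq\mathsf J\Sigma^{t+1}\mathsf J^\top$. The diagonal bound follows from (16) and (17). Finally, the Gaussian maximum entropy bound gives

$$\sum_{t=n}^{n+L-1}\frac12\ln\frac{\Sigma^t_{00}}{F_0^2}\ge I(X_{<n};V_{[n,n+L)}|V_{<n})\ge G_n(L)\ge\gamma L.$$

The middle inequality holds because $k=1$ gives the echo, and larger $k$ only reduces its noise. By Jensen's inequality, $\Sigma_{00}\ge e^{2\gamma}F_0^2$.

*Step 4: Adding $k$ copies.* Take independent copies $V^1,\dots,V^k$ of $V$ and independent times $\tau_1,\dots,\tau_k$, uniform on $[n,n+L)$. Put

$$\Xi=X'+\sum_{i=1}^kV^i_{[\tau_i,\tau_i+T)},\qquad\mathcal F_s=(\tau_i,V^i_{<\tau_i+s})_{i\le k}.$$

The fresh noises add up to covariance $\Gamma_T(F)$. So $\Xi=W+\sum_i\eta^i_{\tau_i}$, where $W$ is independent of $\mathcal F_0$ and the $\eta^i_{\tau_i}$.

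For independent vectors $W,\eta,\eta'$, data processing gives the Kaimanovich–Vershik inequality

$$h(W+\eta+\eta')-h(W+\eta)\le h(W+\eta')-h(W).$$

Applying it conditionally on $\mathcal F_0$ and using (15), we obtain

$$\tfrac1Th(\Xi|\mathcal F_0)\le\tfrac1Th(W)+k\epsilon_T\to\bar h(F). \tag{18}$$

For a lower bound, fix $\ell$ and divide $[0,T)$ into windows $[s,s+\ell)$. The pair $(\mathcal F_s,X'_{<s})$ determines $(\mathcal F_0,\Xi_{<s})$. Removing $X'_{<s}$ from a condition costs at most $\beta$. Hence

$$h(\Xi|\mathcal F_0)\ge\sum_s\big(h(\Xi_{[s,s+\ell)}|\mathcal F_s)-\beta\big). \tag{19}$$

Given $\mathcal F_s$, the window is a translate of $W_\ell+\chi$. Here $W_\ell$ is independent of $(\chi,\mathcal F_s)$ and has the law of $Y_{<\ell}$. The vector $\chi$ is the sum of the conditionally centered vectors $\eta^i_{\tau_i+s}$, restricted to their first $\ell$ coordinates. These summands are conditionally independent.

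By (16) and (17), the sum of their conditional fourth moments has expectation $O(1/k)$. The conditional covariance of $\chi$ is an average of $k$ i.i.d. matrices with bounded second moments. It therefore converges in probability to $\Sigma_\ell-\Gamma_\ell(F)$. By Lyapunov's theorem, the conditional law of $\chi$ converges weakly, in probability, to the centered Gaussian law with this covariance. This holds along any choice of windows $s=s(k)$.

The quantity $h(W_\ell+\chi)-h(W_\ell)=I(\chi;W_\ell+\chi)$ is nonnegative and weakly lower semicontinuous in the law of $\chi$. Consequently,

$$\liminf_k\min_sh(\Xi_{[s,s+\ell)}|\mathcal F_s)\ge h(X_{<\ell}+Z_{\Sigma_\ell}).$$

With (18) and (19), this gives $h(X_{<\ell}+Z_{\Sigma_\ell})\le\ell\bar h(F)+\beta$ for every $\ell$. Take $\nu$ from Lemma 5. By (6), replacing $\Sigma_\ell$ with $\Gamma_\ell(gS_\nu)$ changes the left side by $o(\ell)$. Dividing by $\ell$ and letting $\ell\to\infty$ proves the lemma. ∎

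### D. Proof of Theorem 2

Let $X$ be a positive Markov input. We first show that, for every singular measure $\mu$ of mass $m$,

$$\mathcal E(gS_\mu)=\max\{0,\ \mathcal E(g)-m\}. \tag{20}$$

Lemma 2(b) gives "$\ge$", so we may assume that $\mathcal E(gS_\mu)>0$. Consider the measures $\nu\le\mu$ with $\bar h(gS_\nu)\le\bar h(gS_\mu)$. By (7) and Lemma 2(a), they form a nonempty weakly compact set. Take an element $\nu$ of least mass.

We have $\mathcal E(gS_\nu)\ge\mathcal E(gS_\mu)>0$. If $\nu\ne0$, Lemma 6 applied to $gS_\nu$ gives an element of smaller mass. Hence $\nu=0$. By (7), this says that $\mathcal E(gS_\mu)\le\mathcal E(g)-m$, which proves (20).

Next we show that

$$C[gS_\mu]=\sup_X\min\{\bar H(X),\ \bar I(X;N)+m\}. \tag{21}$$

Lemma 2 gives "$\le$". For the converse, let $X$ be any stationary input. Mix the law of $X_{<r+1}$ with the uniform law, using weights $1-1/r$ and $1/r$. The mixture is the $(r+1)$-marginal of a positive Markov input $X^{(r)}$ of order $r$.

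The marginals of $X^{(r)}$ converge to those of $X$. By concavity of conditional entropy, $\bar H(X^{(r)})\ge(1-1/r)\bar H(X)$. Lemma 2(a) then gives $\liminf_r\bar I(X^{(r)};N)\ge\bar I(X;N)$. Applying (20) to $X^{(r)}$ proves (21).

Finally, $gS_{\mu_j}\to gS_\mu$ coefficientwise. Both $\bar H(X)-\mathcal E(F)$ and $C[F]$ are lower semicontinuous in $F$, so (20) and (21) give the lower bounds in (3) and (4). The upper bounds follow from Lemma 2(b), since $|\mu_j|\to m$. ∎

*Remark 1.* A notch helps every constellation whose capacity is below $\ln q$. Let $0<m\le\ln q$ and $\alpha=m/\ln q$. Mix the law of a stationary input $X$ with the uniform i.i.d. law, giving the latter weight $\alpha$. By concavity, both terms of the minimum in (21) are then at least $(1-\alpha)\bar I(X;N)+m$. Thus, for every singular $\mu$ of mass $m$,

$$C[gS_\mu]\ge C_{\mathcal X}(N)+m\Big(1-\frac{C_{\mathcal X}(N)}{\ln q}\Big). \tag{22}$$

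## V. Computability of the Constrained Capacities

We now answer Questions 2 and 3.

**Theorem 3.** *Let $N$ be a computable continuous spectrum and let $\mathcal X$ be a computable constellation of $q$ points. Then either $C_{\mathcal X}(N)=\ln q$, or $N$ is regular and $C_{\mathcal X}(N)$ is Turing equivalent to $C(N,P)$ for every computable $P>0$.*

*Proof.* Put $c=C_{\mathcal X}(N)$ and $N_k=\max\{N,2^{-k}\}$. Let $g^{(k)}$ be the outer filter of $N_k$. Its coefficients are computable uniformly in $k$.

If $N$ is not regular, then $g^{(k)}(0)\to0$. In that case $c\ge C_{\mathcal X}(N_k)\ge c_1(g^{(k)})\to\ln q$. So assume that $N$ is regular and $c<\ln q$. We must show that $c$ and $\int\ln N$ are computable from each other.

Bounding the output entropy by the sum of the entropies of blocks of length $n$ gives

$$\frac{I_n}n\le c\le\frac{I_n}n+\frac1{2n}\ln\det K_n-\frac12\int\ln N.$$

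The gap tends to zero by (1). Hence $c$ is computable from $\int\ln N$.

For the other direction, we may assume that $N$ has a zero, since otherwise $\int\ln N$ is computable. We have $g=g^{(k)}S_{\mu_k}$ with $\mu_k=\frac12\ln(N_k/N)\lambda$. The numbers $\int\ln N_k$ are computable. Given a rational $\delta\in(0,\ln q)$, it therefore suffices to find $k$ with $|\mu_k|<\delta$.

Using the modulus of continuity of $N$, compute a symmetric finite union $\Omega_k$ of closed arcs with

$$\{N\le2^{-k}\}\subset\Omega_k\subset\{N\le2^{1-k}\}.$$

Define

$$b_k=\min\big\{2^{-k}c_{2^k}(g^{(k)}S_\nu):\ \operatorname{supp}\nu\subset\Omega_k,\ |\nu|=\delta\big\}.$$

The objective is a computable continuous function of the first $2^k$ moments of $\nu$. By Carathéodory's theorem, measures with at most $2^k$ conjugate pairs of atoms suffice. So $b_k$ is computable uniformly in $k$. The algorithm searches over all $k$ in parallel for one with $b_k>c$.

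*The result is correct.* If $|\mu_k|\ge\delta$, then $\nu=\delta\mu_k/|\mu_k|$ is admissible and $\nu\le\mu_k$. Lemma 2 gives $b_k\le C[g^{(k)}S_\nu]\le C[g]=c$. Hence $b_k>c$ implies $|\mu_k|<\delta$.

*The search stops.* Suppose that $b_k\le c$ for all $k$, and let $\nu_k$ be minimizers. By superadditivity, $c_{2^j}(g^{(k)}S_{\nu_k})\le2^jc$ for all $j\le k$. A subsequence of the $\nu_k$ converges weakly to a measure $\nu$ of mass $\delta$ supported on $\{N=0\}$. This set has measure zero because $N$ is regular, so $\nu$ is singular.

Since $\ln N_k\to\ln N$ in $L^1$, we have $g^{(k)}\to g$ coefficientwise. Thus $c_{2^j}(gS_\nu)\le2^jc$ for every $j$, and so $C[gS_\nu]\le c$. This contradicts (22). ∎

Let $N_*$ be the sampled version of the spectrum constructed in the proof of [1, Theorem 2]. It is computable continuous and vanishes only at the two points corresponding to the band center. The integral $\int\ln N_*$ is finite and non-computable.

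**Corollary 1.** *Let $\mathcal X\subset[-A,A]$ be a computable constellation with $\ln q>C(N_*,A^2)$. Then $C_{\mathcal X}(N_*)$ is not computable, and no computable sequence of upper bounds converges to it. This applies to $\mathcal X=\{-A,A\}$ for all sufficiently small computable $A>0$.*

*Proof.* We have $C_{\mathcal X}(N_*)\le C(N_*,A^2)<\ln q$, so Theorem 3 and Section III give the first claim. By (2) and dominated convergence, $C(N_*,A^2)\to0$ as $A\to0$. ∎

The first alternative in Theorem 3 cannot be omitted.

**Corollary 2.** *For every computable constellation there is a regular computable continuous spectrum $N$ with $C_{\mathcal X}(N)=\ln q$, although $C(N,P)$ is non-computable for every computable $P>0$.*

*Proof.* Let $X$ be uniform and i.i.d. Starting from $N^{(0)}=N_*$, we construct spectra with $\bar I(X;N^{(j)})\ge(1-2^{-j})\ln q$. Put $N^{(j+1)}=N^{(j)}e^{-2\phi_j}$. Here $\phi_j$ is a symmetric pair of triangular bumps at the zeros of $N_*$, supported in $\{N_*\le2^{-j}\}$, with $\int\phi_j=2^{-j}\ln q$.

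By (3), the new rate tends to $\ln q$ as the bumps become narrower. For i.i.d. inputs, the rate is the supremum of the computable finite-block rates. So a search finds a width for which it exceeds $(1-2^{-j-1})\ln q$.

Since $0\le N^{(j)}-N^{(j+1)}\le2^{-j}$, the limit $N$ is computable continuous. It satisfies $C_{\mathcal X}(N)=\ln q$ and $\int\ln N=\int\ln N_*-4\ln q$. ∎

For Question 3, a coupling in the manner of Gray and Ornstein [15] is enough.

**Theorem 4.** *There is an algorithm that, given a computable continuous spectrum $N$, a computable constellation $\mathcal X$, and a computable quantizer $Q$, computes $C^Q_{\mathcal X}(N)$ to any precision. The spectrum need not be regular.*

*Proof.* Put $\sigma^2=\int N$. Write $Z=a*U$, where $U$ is two-sided white noise and the $a_j$ are the Fourier coefficients of $\sqrt N$. Divide time into blocks of length $n$. Within each block, define $Z'$ by the same formula, but replace the variables $U_t$ outside that block by a fresh independent copy.

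The blocks of $Z'$ are independent, and each has the law of $Z_{<n}$. The average of $\mathbb E(Z_t-Z'_t)^2$ over a block is

$$\epsilon_n^2=2\sigma^2-2\sum_{|j|<n}\Big(1-\frac{|j|}n\Big)a_j^2.$$

This sequence is computable and tends to zero.

If $Q(x+Z_t)\ne Q(x+Z'_t)$, then $|Z_t-Z_t'|>s$, or $x+Z_t$ lies within $s$ of a threshold. Taking $s=\epsilon_n^{2/3}$ bounds the average probability of disagreement by $\pi_n=(1+D/\sigma)\epsilon_n^{2/3}$, for every input.

The channel with noise $Z'$ is memoryless from block to block. When $\pi_n\le1/2$, Lemma 1 and Fano's inequality therefore give

$$\frac{I_n^Q}n\le C^Q_{\mathcal X}(N)\le\frac{I_n^Q}n+H_b(\pi_n)+\pi_n\ln D,$$

where $H_b$ is the binary entropy function. Both bounds are computable, and their difference tends to zero. ∎

*Remark 2.* Take nested dyadic quantizers whose range grows without bound and whose step tends to zero. For each $n$, $I_n^Q$ increases to $I_n$, so their capacities increase to $C_{\mathcal X}(N)$. For the channels of Corollary 1, the resolution needed to come within $2^{-M}$ of this limit is not bounded by any computable function of $M$. Otherwise, Theorem 4 would make the limit computable.

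## VI. Discussion

The two converters of a digital link affect computability differently. For computable continuous spectra, a finite constellation at the transmitter leaves the capacity Turing equivalent to the water-filling capacity, unless it attains $\ln q$. A fixed quantizer at the receiver makes the constrained capacity computable, although the loss that it causes may be non-computable.

The reason is the limit law of Theorem 2. Notches that concentrate on a null set are worth their full logarithmic mass to every positive Markov input, up to its entropy. Their position and shape do not matter, and neither do the arithmetic properties of the constellation.

Two problems remain open. The proof gives no rate of convergence in Theorem 2. It also uses the singularity of the limit measure in Lemmas 3 and 5, so it does not cover combs of thin notches that spread evenly over a band. It would be interesting to know whether (3) holds for those combs as well.
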